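# A Gaussian law for the vulnerability of retrieval to a perturbed query

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an attacker who cannot modify the dataset of a nearest neighbor search and who moves the query until a chosen point is ranked first. Moving along a straight line costs exactly the Beta law known for the displacement of a dataset point, but this strategy is almost surely not optimal. The optimal amount of perturbation is shown to be asymptotically Gaussian, with explicit center and variance, when the initial rank and the intrinsic dimension grow at arbitrary relative speeds. The same result gives the second-order term and the fluctuations of the support function of the high-dimensional Poisson–Voronoi cell.

## 1 Introduction

Image search, recommendation and content filtering all take decisions from the Nearest Neighbors (NN) of a query. An attacker who promotes a chosen item in this list therefore influences the decision. The operator of such a service usually protects the dataset, whereas the query is supplied by the user.

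The statistical theory of this threat is built on the other scenario, where a dataset point is modified. Suppose that the $k_x$-th neighbor is moved until its rank is $k_t$. Furon [2020] proves that, for a large dataset, the relative amount of perturbation is distributed as

$$\Delta^P=1-B^{1/\ell},\qquad B\sim Beta(k_t,k_x-k_t),\tag{1}$$

where $\ell$ is the Local Intrinsic Dimension (LID). The discussion of that article transfers (1) to a moving query by exchanging the roles of the two points. This exchange controls the rank of the query seen from the target. A search engine, however, returns the rank of the target seen from the query. A moving query changes its distances to all the competitors at once, and it can step aside to avoid them. What is the law of the cheapest such move?

Our contribution answers this question with a central limit theorem, stated in Section 4. For instance, when $k_t=1$ and $1\ll\log^2k_x\ll\ell$, the cost $\Delta^Q$ of the query attack satisfies

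$$\ell\Delta^Q=\log k_x-\log\log k_x+1+o_P(1),$$

whereas $\ell\Delta^P-\log k_x$ has a Gumbel limit. The leading terms agree, but the two laws are asymptotically disjoint. Section 4 also finds the target ranks for which the advantage disappears. Section 5 gives a consequence in stochastic geometry and states the limits of the analysis. The proofs are in the appendices.

## 2 Related Work

### 2.1 Experimental Evidence for Query Attacks

Tolias et al. [2019] forge query images that retrieve the results of another image. Zhou et al. [2020] distinguish attacks on a candidate from attacks on the query, and show that both modify deep rankings. For NN classifiers, Wang et al. [2019] compute the optimal perturbation by quadratic programming. These works construct attacks and do not derive the distribution of their cost.

### 2.2 Theoretical Evidence

Amsaleg et al. [2021] propose the deterministic threshold $1-(k_t/k_x)^{1/\ell}$. Furon [2020], whose article is the closest to ours, replaces it by the random variable (1). Both analyses use only the distances from one fixed point.

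A query ranks a point first when it lies in the Voronoi cell of this point. Irlbeck et al. [2025] show that the normalized typical Poisson–Voronoi cell has outradius $1+o_P(1)$ and mean width $2+o_P(1)$ in high dimension. This precision cannot separate the two attacks, whose difference is of order $(\log \ell)/\ell$ in that normalization. Calka and Dadoun [2024] obtain Gumbel fluctuations for the support function of another polytope, the convex hull of Poisson points in a ball. The link between Poisson–Voronoi cells and beta-prime (Student) distributions, which reappears in Lemma A.1, is known [Kabluchko, 2021].

Our main tool is the comparison inequality of Gordon [1985]. Its two-sided use for convex programs is due to Stojnic [2013] and Thrampoulidis et al. [2014]. Stojnic [2024] applies it to the first-order mean width of Gaussian polyhedra. To reach the fluctuations, we keep the auxiliary Gaussian variable of this inequality and remove it at the end by deconvolution. Goldstein et al. [2017] obtain Gaussian transitions for conic problems by a different method.

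## 3 Problem Statement

### 3.1 Definition of the Perturbation of the Query

Let $\mathcal D$ be a set of $n$ points of $\mathbb R^d$, and let $\mathbf x\in\mathcal D$ be the $k_x$-th neighbor of the query $\mathbf q$. Seen from a point $\mathbf y$, the rank of $\mathbf x$ is

$$\mathrm{rk}(\mathbf y)=1+\#\{\mathbf z\in\mathcal D:\|\mathbf z-\mathbf y\|<\|\mathbf x-\mathbf y\|\}.$$

For $1\le k_t<k_x$, the relative amount of perturbation is

$$\Delta_n^Q=\frac{\min\{\|\mathbf y-\mathbf q\|:\ \mathbf y\in\mathbb R^d,\ \mathrm{rk}(\mathbf y)\le k_t\}}{\|\mathbf x-\mathbf q\|}.$$

The feasible set is closed and contains $\mathbf x$, so that $\Delta^Q_n\in[0,1]$.

### 3.2 Statistical Model

The distribution of the distances from $\mathbf q$ does not determine $\Delta_n^Q$. If all the points lie on a half-line starting at $\mathbf q$, with distance c.d.f. $t^\ell$ on $[0,1]$, then $\Delta^Q_n\ge1/2$ for $k_t=1$, however large $\ell$ is. An assumption on the directions is thus necessary.

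**Assumption 3.1.** *The dataset points are i.i.d. on an embedded $C^1$ submanifold of dimension $\ell\ge2$ that contains $\mathbf q$. They have a density w.r.t. its volume measure, which is continuous and positive at $\mathbf q$.*

The LID at $\mathbf q$ is then $\ell$. The attacker is allowed to leave the manifold.

## 4 Statistics of the Perturbation of the Query

### 4.1 Infinite dataset size

**Proposition 4.1.** *As $n\to\infty$, $\Delta_n^Q$ converges in distribution to $\Delta^Q$, the same quantity computed for a homogeneous Poisson process in $\mathbb R^\ell$. In this limit, the best attack confined to the segment $[\mathbf q,\mathbf x]$ has exactly the law (1), and $\Delta^Q$ is almost surely strictly smaller.*

*Proof.* See Appendix A. ∎

### 4.2 Large rank and large dimension

We measure the attack by its *effective rank* $K$, defined by

$$\Delta^Q=1-(K/k_x)^{1/\ell}.$$

This is the target rank that the formula of Amsaleg et al. associates with the same cost. A larger $K$ means a cheaper attack. Two parameters govern its distribution:

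$$\delta=1-k_x^{-1/\ell},\qquad M=\ell\delta.$$

The number $M$ lies between $(1-1/e)\min(\ell,\log k_x)$ and $\min(\ell,\log k_x)$. In the rest of this section, $k_x\to\infty$ and $\ell\to\infty$ **with no relation between them**. Our main result is the following.

**Proposition 4.2.** *Let $k_t$ be fixed or, more generally, let $k_t\le M^\alpha$ for some $\alpha<1/2$. Then*

$$\frac{eK-M}{\sqrt{(6-2\delta)M}}\ \Longrightarrow\ \mathcal N(0,1).$$

*Equivalently, for some random variables $Z\Rightarrow\mathcal N(0,1)$,*

$$\Delta^Q=1-\Big(\frac{M}{e\,k_x}\Big)^{1/\ell}\Big(1+\frac Z\ell\sqrt{\frac{6-2\delta}{M}}\Big).$$

*Proof.* See Appendix B. ∎

For fixed $k_t$, the effective rank $k_xB$ of the attack (1) tends to a $Gamma(k_t)$ variable, so its randomness never vanishes. In contrast, $K$ diverges and concentrates. The query attack therefore has a sharp threshold, which does not depend on $k_t$.

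As an example, take $k_t=1$ and the budget $1-(\kappa/k_x)^{1/\ell}$, with $\kappa=(1-\varepsilon)M/e$ and $0<\varepsilon<1$. Spent on the query, this budget succeeds with probability tending to one. Spent on the dataset point, it succeeds with probability $(1-\kappa/k_x)^{k_x-1}\sim e^{-\kappa}$. This equals $k_x^{-(1-\varepsilon)/e+o(1)}$ when $\log k_x\ll\ell$.

### 4.3 Target rank and location of the optimal query

The advantage ends at target ranks of order $M$.

**Proposition 4.3.** *Suppose that $k_t\le k_x/3$. The following limits hold in probability.*

1. *If $k_t/M\to0$, then $K/M\to1/e$.*
2. *If $k_t/M\to\infty$, then $K/k_t\to1$.*

*Proof.* See Appendix B for the first statement and Appendix C for the second. ∎

In terms of effective rank, reaching the first place thus costs asymptotically no more than entering a list of length $o(M)$. For lists much longer than $M$, the straight line is asymptotically optimal.

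**Proposition 4.4.** *For $k_t=1$, let $\hat{\mathbf y}$ be the optimal query, and let $\hat\phi$ be the angle at $\mathbf x$ between $\hat{\mathbf y}$ and $\mathbf q$. Then*

$$k_x\Big(\frac{\|\hat{\mathbf y}-\mathbf x\|}{\|\mathbf q-\mathbf x\|}\Big)^{\ell}=M(1+o_P(1)),\qquad\hat\phi=\sqrt{2\delta/\ell}\,(1+o_P(1)).$$

*Proof.* See Appendix B. ∎

The attacker finds an empty ball whose volume would normally hold $M$ points. The detour needed to reach its center accounts for the factor $1/e$.

## 5 Discussion

A very distant query probes the support function of the Voronoi cell. Consider a Poisson process in $\mathbb R^\ell$ with one point per unit ball on average, and add the origin to it. Let $\mathcal V$ be the Voronoi cell of the origin, and let $\Lambda_\ell=\max_{\mathbf v\in\mathcal V}v_1$. The results of Irlbeck et al. [2025] give $\Lambda_\ell\to1$ in probability. The uniformity of Proposition 4.2 gives two more terms.

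**Proposition 5.1.** *For fixed $\ell$ and $k_t=1$, $K\Rightarrow\Lambda_\ell^\ell$ as $k_x\to\infty$. Moreover, as $\ell\to\infty$,*

$$\frac{\ell^{3/2}}2\Big(\Lambda_\ell-1-\frac{\log\ell-1}{\ell}\Big)\Longrightarrow\mathcal N(0,1).$$

*Proof.* See Appendix D. ∎

The analysis has three limits.

- The limit of $K/M$ is not determined when $k_t$ is proportional to $M$.
- The results are asymptotic, with $n\to\infty$ taken first, and no experiment is reported. Since $M\approx6.2$ for $k_x=1000$ and $\ell=30$, lower-order terms may matter in practice.
- The attacker knows the dataset and can produce any feature vector. For a weaker attacker, $\Delta^Q$ is a lower bound.

## 6 Conclusion

The Beta law of Furon [2020] describes a query moving straight towards its target. The optimal query follows another law. Its effective rank concentrates around $\ell(1-k_x^{-1/\ell})/e$ with Gaussian fluctuations, whatever the fixed target rank.

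## A Proof of Proposition 4.1

### A.1 Poisson limit

Near $\mathbf q$, the manifold is a $C^1$ graph over its tangent space. The mean measure of $n^{1/\ell}(\mathcal D-\mathbf q)$ therefore converges vaguely to a positive multiple of the Lebesgue measure of this space. Hence the rescaled dataset converges in distribution to a homogeneous Poisson process on it.

The cost depends only on the points within distance $3\|\mathbf x-\mathbf q\|$ of $\mathbf q$. It is continuous at every locally finite configuration whose distances to $\mathbf q$ are distinct, for the following two reasons.

- A limit of feasible queries is feasible, because strict inequalities persist under small changes. This gives lower semicontinuity.
- For $\mathbf z\ne\mathbf x$, the function $\mathbf y\mapsto\|\mathbf z-\mathbf y\|^2-\|\mathbf x-\mathbf y\|^2$ is affine and positive at $\mathbf x$. Moving a feasible query slightly towards $\mathbf x$ thus makes all its favorable comparisons strict. This gives upper semicontinuity.

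The continuous mapping theorem applies. In the limit, projecting $\mathbf y$ onto the tangent space preserves its ranking and does not increase its distance to $\mathbf q$. We may therefore work in $\mathbb R^\ell$.

### A.2 A Gaussian representation

From now on, $k=k_x$, $N=k-1$, and $\mathbb B(\cdot,\cdot)$ denotes an open ball. Apply a similarity so that $\mathbf x=0$ and $\mathbf q=(1,0)\in\mathbb R\times\mathbb R^{\ell-1}$.

The $N$ closer points, called *inner*, are i.i.d. uniform in $\mathbb B(\mathbf q,1)$ when listed in random order. The farther points, called *outer*, are independent of them. Given a variable $\Gamma\sim Gamma(k)$, they form a Poisson process of intensity $\Gamma/\mathrm{vol}\,\mathbb B(0,1)$ outside this ball.

**Lemma A.1.** *The inner points can be generated from independent variables $\rho_i,\chi_i>0$ and $G_i$, where $\rho_i^\ell$ is uniform on $(0,1)$, $\chi_i^2$ is chi-square with $\ell+1$ degrees of freedom, and $G_i\sim\mathcal N(0,I_{\ell-1})$. With $\xi_i=G_i/\chi_i$, the $i$-th point is strictly closer than $\mathbf x$ to $\mathbf y=(r,w)$ if and only if*

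$$r+\langle w,\xi_i\rangle>\rho_i.\tag{2}$$

*Proof.* For $\mathbf z=(z_1,z')\in\mathbb B(\mathbf q,1)$, set $\rho=\|\mathbf z\|^2/(2z_1)\in(0,1)$ and $\xi=z'/z_1$. The condition $\|\mathbf z\|^2<2\langle\mathbf y,\mathbf z\rangle$ is (2). Since $z_1=2\rho/(1+\|\xi\|^2)$,

$$d\mathbf z=2^\ell\rho^{\ell-1}(1+\|\xi\|^2)^{-\ell}\,d\rho\,d\xi.$$

The density of $G_i/\chi_i$ is proportional to $\int_0^\infty t^{2\ell-1}e^{-t^2(1+\|\xi\|^2)/2}dt$, hence to $(1+\|\xi\|^2)^{-\ell}$. ∎

For $\mathbf y=(r,0)$ with $0\le r\le1$, no outer point competes, so $\mathrm{rk}(\mathbf y)=1+\#\{i:\rho_i<r\}$. The best $r$ is the $k_t$-th smallest $\rho_i$, and its $\ell$-th power follows $Beta(k_t,k-k_t)$.

At this query, almost surely exactly one point $i$ ties with $\mathbf x$, and $\xi_i\neq0$. For small $t>0$, the query $(r+t\|\xi_i\|^2,-t\xi_i)$ preserves all the comparisons and is strictly closer to $\mathbf q$. ∎

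## B Proof of Propositions 4.2, 4.3(1) and 4.4

Assume that $k_t=o(M)$. By passing to subsequences, we may assume that $\delta\to\delta_\infty\in[0,1]$. Set

$$\sigma=\sqrt{2\delta},\qquad\lambda=\sqrt{2/M},\qquad L=\log M,\qquad\eta=(k_t/M)^{1/5}.$$

We repeatedly use $M\le\min(\ell,\log k)$, $1/\ell=\delta/M$, $\eta\to0$ and $L\lambda=o(\eta)$. The abbreviation w.h.p. means with probability tending to one. The outer points are ignored until Section B.6.

### B.1 Local coordinates

Let $p_*=(M/N)^{1/\ell}$ and $\phi_*=\arcsin(\sigma/\sqrt\ell)$. Describe $\mathbf y=(r,w)$ by $(a,\omega)$ and $\zeta=(a,\tau)$, where

$$r=p_*\Big(\cos\phi_*+\frac a\ell\Big),\qquad w=\frac{p_*\,\omega}{\sqrt\ell},\qquad\|\omega\|=\sigma(1+\tau).$$

Put $D(\zeta)=\|\mathbf y-\mathbf q\|$, and define the rescaled cost $C(\zeta)=\ell\,(D(\zeta)-D(0))/p_*$. It is convex both in $\zeta$ and in $(a,\omega)$.

Since $0\le p_*-k^{-1/\ell}=O(L/\ell)$, we have $1-p_*=\delta(1+O(L/M))$. The identity $D(0)^2=(1-p_*)^2+2p_*(1-\cos\phi_*)$ then gives $D(0)=1-p_*+(p_*/\ell)(1+O(L/M))$. Hence, as long as $C$ is bounded,

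$$k(1-D)^\ell=M\exp\big(-1-C+O(L/M)\big).\tag{3}$$

For $|\zeta|\le1$, both $1-r$ and $D(\zeta)$ equal $\delta(1+O(L/M))$. Moreover,

$$D(\zeta)^2-D(0)^2=\frac{p_*}\ell\Big[-a\,(2-r-p_*\cos\phi_*)+2\delta p_*(2\tau+\tau^2)\Big].$$

Dividing by $D(\zeta)+D(0)$ gives

$$C(\zeta)=-a+(1-\delta)(2\tau+\tau^2)+O(L/M)|\zeta|.\tag{4}$$

In the same range, the polar coordinates $(r,\|w\|)=p(\cos\phi,\sin\phi)$ satisfy

$$p=p_*(1+O(|\zeta|/\ell)),\qquad\sqrt\ell\sin\phi=\sigma(1+O(|\zeta|)).\tag{5}$$

Let $G$ be the matrix with rows $G_i$, and set $c_i=\chi_i/\sqrt\ell$ and $b_i=\sqrt\ell\,\chi_i(\cos\phi_*-\rho_i/p_*)$. Condition (2) says that the $i$-th coordinate of $b+ac+G\omega$ is positive.

Let $C_j$ be the minimum of $C$ over the pairs $(a,\omega)$ for which this vector has fewer than $j$ positive coordinates. Clearly $C_{k_t}\le C_1$.

### B.2 An auxiliary function of two variables

Let $g\in\mathbb R^N$, $h\in\mathbb R^{\ell-1}$ and $\gamma\in\mathbb R$ be standard Gaussian, independent of each other and of the data. Define

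$$V(\zeta)=b+ac+\sigma(1+\tau)g,\qquad S(\zeta)=\sum_iV_i(\zeta)_+^2,$$

$$A(\zeta)=\lambda\big(\sqrt{S(\zeta)}-\sigma(1+\tau)\|h\|\big),\qquad H=C+A,\qquad Y=A(0)/\lambda.$$

**Lemma B.1.** *Let $\zeta\to0$ be deterministic. There are variables $(\tilde V,\tilde c,\tilde g)$ and an event $\mathcal E$ such that, for every measurable $f\ge0$,*

$$N\,\mathbb E\big[f(V_1(\zeta),c_1,g_1)\mathbf 1_{V_1(\zeta)>0}\big]=M(1+O(|\zeta|))\,\mathbb E\big[f(\tilde V,\tilde c,\tilde g)\mathbf 1_{\mathcal E}\big].$$

*Eventually $\mathbb P(\mathcal E^c)\le2^{-\ell/2}$. In every moment norm of fixed order,*

$$(\tilde V,\tilde c,\tilde g)=(E,1,g_1+\sigma)+O(\ell^{-1/2}+|\zeta|),$$

*where $E$ is standard exponential and independent of $g_1$. For $\zeta=0$, $\mathbb E\tilde V^2=2\ell/(\ell+2)$.*

*Proof.* Drop the index 1 and put $\theta=\chi\rho$. The density of $(\chi,g,\theta)$ is proportional to $\theta^{\ell-1}e^{-(\chi^2+g^2)/2}$ on $\{0<\theta<\chi\}$, and

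$$V(\zeta)=\frac{\sqrt\ell}{p_*}\big(p(\chi\cos\phi+g\sin\phi)-\theta\big).$$

Substitute $\chi=\chi'\cos\phi-g'\sin\phi$, $g=\chi'\sin\phi+g'\cos\phi$ and $\theta=p\theta'$. The measure keeps its form, up to a factor $p^\ell$, and the condition $V>0$ becomes $\theta'<\chi'$. After removing the primes, we obtain the identity with the factor $Np^\ell=M(1+O(|\zeta|))$ and

$$\tilde V=\frac p{p_*}\,c\,\ell(1-\rho),\qquad\tilde c=c\cos\phi-\frac{g\sin\phi}{\sqrt\ell},\qquad\tilde g=c\sqrt\ell\sin\phi+g\cos\phi.$$

The original condition $\theta<\chi$ becomes $\mathcal E=\{p\chi\rho<\chi\cos\phi-g\sin\phi\}$.

We have $\cos\phi-p\sim\delta$ and $\sin\phi\sim\delta\lambda$. Hence $\mathcal E^c$ eventually implies $g\ge\chi$, which has probability at most $\mathbb Ee^{-\chi^2/2}=2^{-(\ell+1)/2}$.

Take $E=-\ell\log\rho$, so that $0\le E-\ell(1-\rho)\le E^2/(2\ell)$. The approximation follows from (5) and from $c=1+O(\ell^{-1/2})$ in every moment norm. Finally, $\mathbb Ec^2=(\ell+1)/\ell$ and $\mathbb E(1-\rho)^2=2/((\ell+1)(\ell+2))$. ∎

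Below, $\mathcal R$ denotes any remainder bounded by $O_P(\lambda)|\zeta|+o_P(1)|\zeta|^2$, uniformly over $|\zeta|\le\eta$.

**Lemma B.2.** *The following statements hold.*

1. *$Y\Rightarrow\mathcal N(0,3+\delta_\infty)$.*
2. *With $m=a+2\delta\tau$,*
$$A(\zeta)=\lambda Y+m-2\tau+\tfrac14m^2+\delta\tau^2+\mathcal R,\qquad H(\zeta)=\lambda Y+\tfrac14m^2+\tau^2+\mathcal R.$$
3. *Let $T$ be the supremum of $\sum_{i\in J}V_i(\zeta)_+^2$ over $|\zeta|\le\eta$ and $|J|<k_t$. Then $T=O_P(k_t^{1-1/s}M^{1/s})$ for every integer $s\ge1$.*

*Proof.* Write $V_i=V_i(0)$.

(1) By Lemma B.1, $S(0)$ is an i.i.d. sum with mean $2M+O(1)$ and variance $(24+o(1))M$. The fourth moments of its terms add up to $O(M)$. Lyapunov's theorem and the delta method give $\sqrt{S(0)}-\sqrt{2M}\Rightarrow\mathcal N(0,3)$. Independently, $\sigma\|h\|-\sqrt{2M}=\sigma(\|h\|-\sqrt\ell)\Rightarrow\mathcal N(0,\delta_\infty)$.

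(2) For a fixed polynomial $f$, Lemma B.1 and Chebyshev's inequality give

$$\sum_if(V_i,c_i,g_i)\mathbf 1_{V_i>0}=M\,\mathbb Ef(E,1,g_1+\sigma)+O_P(\sqrt M).\tag{6}$$

Put $d_i=ac_i+\sigma\tau g_i$ and $\nu_i=c_i+\sigma|g_i|$, so that $|d_i|\le|\zeta|\nu_i$. For $|\zeta|\le\eta$,

$$\big|(V_i+d_i)_+^2-(V_i)_+^2-2(V_i)_+d_i-d_i^2\mathbf 1_{V_i>0}\big|\le|\zeta|^2\nu_i^2\,\mathbf 1_{|V_i|<\eta\nu_i}.$$

Let $V_i^\pm=V_i(\eta,\pm\eta)$. Their maximum is $V_i+\eta\nu_i$, so the last event implies $0<V_i^\pm<2\eta\nu_i$ for one of the two signs. Apply Lemma B.1 at these two points. Since $\tilde V\Rightarrow E>0$ and $\eta\to0$, we get $\mathbb E\sum_i\nu_i^2\mathbf 1_{|V_i|<\eta\nu_i}=o(M)$. Together with (6), this gives

$$S(\zeta)=S(0)+M\big(2m+m^2+2\delta\tau^2+\mathcal R\big).\tag{7}$$

Both $\lambda\sqrt{S(0)}$ and $\lambda\sigma\|h\|$ equal $2+O_P(\lambda)$. Expanding the square root to second order yields the formula for $A$. Adding (4) yields the formula for $H$.

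(3) We have $V_i(\zeta)\le\max(V_i^+,V_i^-)$, and $\sum_i(V_i^\pm)_+^{2s}=O_P(M)$ by Lemma B.1. Hölder's inequality concludes. ∎

### B.3 Gordon's inequality

We use the theorem of Gordon [1985] in the following form. Suppose that two finite Gaussian arrays have the same means and the same covariance matrix within each row. Suppose also that the covariances across rows are at least as large in the first array. Then the minimum of the row maxima is stochastically larger for the first array, which we denote by $\succeq$.

Condition on $(b,c)$. For a continuous function $\psi(a,\omega,u)$ with $u\in\mathbb R^N$, put

$$\mathcal X=\langle u,G\omega\rangle+\gamma\|u\|\|\omega\|+\psi,\qquad\mathcal Y=\|\omega\|\langle g,u\rangle+\|u\|\langle h,\omega\rangle+\psi.$$

The covariance of $\mathcal X$ minus that of $\mathcal Y$ equals

$$(\|u\|\|u'\|-\langle u,u'\rangle)(\|\omega\|\|\omega'\|-\langle\omega,\omega'\rangle).$$

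It is nonnegative, and it vanishes when $u=u'$ or $\omega=\omega'$. Let $\Omega$ be a compact set of pairs $(a,\omega)$, and let $U$ and finitely many sets $U_J$ be compact subsets of $\mathbb R^N$. Approximation by finite nets gives

$$\min_J\min_\Omega\max_{U_J}\mathcal X\succeq\min_J\min_\Omega\max_{U_J}\mathcal Y,\tag{8}$$

$$\max_U\min_\Omega\mathcal X\preceq\max_U\min_\Omega\mathcal Y.\tag{9}$$

For (9), change the signs and index the rows by $u$. By monotone convergence, (9) extends to the supremum over the orthant $\{u\ge0\}$.

### B.4 Upper bound

The problem defining $C_1$ is convex and feasible, with affine constraints. Lagrange duality gives

$$C_1=\sup_{u\ge0}\ \inf_{a,\omega}\ \big[C+\langle u,b+ac+G\omega\rangle\big].$$

Let $a_0=M^{-1/3}\le\eta$, and take

$$\Omega=\{a=\pm a_0,\ \|\omega\|=\sigma\},\qquad\psi=C+\langle u,b+ac\rangle+L\sigma\,\big|\|u\|-\lambda\big|.$$

On the event $|\gamma|\le L$, we have $C_1+\lambda\sigma\gamma\le\sup_{u\ge0}\min_\Omega\mathcal X$.

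Now fix $u\ge0$ and write $\|u\|=\mu\lambda$. Since $\langle u,V\rangle\le\|u\|\|V_+\|$,

$$\min_{\|\omega\|=\sigma}\mathcal Y\le H(a,0)+(\mu-1)A(a,0)+L\sigma\lambda|\mu-1|.$$

Lemma B.2 gives $A(\pm a_0,0)=\pm a_0(1+o_P(1))$, and $L\lambda=o(a_0)$. Choose the sign of $a$ opposite to that of $\mu-1$. Then w.h.p., for all $\mu$ simultaneously, the last two terms have a nonpositive sum. Therefore, w.h.p.,

$$\sup_{u\ge0}\min_\Omega\mathcal Y\le\max_\pm H(\pm a_0,0)=\lambda\,(Y+o_P(1)).$$

Let $\Phi$ be the c.d.f. of $\mathcal N(0,3+\delta_\infty)$. By (9), for every $t$,

$$\liminf\ \mathbb P(C_1/\lambda+\sigma\gamma\le t)\ge\Phi(t).\tag{10}$$

### B.5 Lower bound

Let $\Omega$ correspond to $\|\mathbf y-\mathbf q\|\le1$. For each set $J$ of $k_t-1$ indices, take

$$U_J=\{u\ge0:\ \|u\|=\lambda,\ u_i=0\text{ for }i\in J\},\qquad\psi=C+\langle u,b+ac\rangle-3L\lambda|\zeta|.$$

Let $\hat\zeta$ be the coordinates of a minimizer for $C_{k_t}$. Evaluate $\mathcal X$ at this minimizer, with a set $J$ containing its positive coordinates. Since $\sigma\le2$, we obtain on the event $|\gamma|\le L$

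$$C_{k_t}+\lambda\sigma\gamma-L\lambda|\hat\zeta|\ \ge\ \min_J\min_\Omega\max_{U_J}\mathcal X.\tag{11}$$

The right side of (8) is at least $\min_J\inf_\zeta\,[H_J(\zeta)-3L\lambda|\zeta|]$, where

$$H_J(\zeta)=C(\zeta)+\max_{u\in U_J}\langle u,V(\zeta)\rangle-\lambda\sigma(1+\tau)\|h\|.$$

Each $H_J$ is convex. The next estimates hold w.h.p., for all $J$ simultaneously.

*Inside the disc $|\zeta|\le\eta$.* Equation (7) gives $S(\zeta)=2M(1+o_P(1))$. Lemma B.2(3) with $s=2$ gives $T/M=o_P(\eta^2)$. Hence $V(\zeta)$ has a positive coordinate outside $J$, and the maximum over $U_J$ lies between $\lambda\sqrt{S-T}$ and $\lambda\sqrt S$. It follows that

$$H-2T/M\le H_J\le H.$$

Since $|\zeta|^2\le9(m^2/4+\tau^2)$, Lemma B.2(2) gives $H(\zeta)\ge\lambda Y+|\zeta|^2/10-L\lambda|\zeta|$. Consequently,

$$H_J(\zeta)-3L\lambda|\zeta|\ \ge\ \lambda Y-2T/M-40L^2\lambda^2.\tag{12}$$

*Outside the disc.* On the circle $|\zeta|=\eta$, the same estimates give

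$$H_J(\zeta)-H_J(0)\ge\eta^2/10-L\lambda\eta-2T/M\ge\eta^2/20.$$

By convexity, $H_J(\zeta)\ge H_J(0)+\eta|\zeta|/20\ge H_J(0)+3L\lambda|\zeta|$ whenever $|\zeta|\ge\eta$. Thus (12) holds everywhere.

### B.6 Deconvolution and outer points

Suppose that $k_t\le M^\alpha$ with $\alpha<1/2$. Lemma B.2(3) with a large $s$ gives $T/M=o_P(\lambda)$. By (8), (11) and (12),

$$\limsup\ \mathbb P(C_{k_t}/\lambda+\sigma\gamma\le t)\le\Phi(t).$$

Together with (10) and $C_{k_t}\le C_1$, this shows that $C_{k_t}/\lambda+\sigma\gamma\Rightarrow\mathcal N(0,3+\delta_\infty)$. The variable $\sigma\gamma$ is independent of $C_{k_t}$ and has variance $2\delta$. Dividing the characteristic functions gives

$$C_{k_t}/\lambda\Longrightarrow\mathcal N(0,3-\delta_\infty).\tag{13}$$

In particular, $C_1=O_P(\lambda)$. The inequalities (8), (11) and (12) then have two further consequences.

- For any $k_t=o(M)$, they give $C_{k_t}\ge-o_P(1)$. Hence $C_{k_t}\to0$ in probability.
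- For $k_t=1$, they give $L|\hat\zeta|=O_P(1)$. Hence $\hat\zeta\to0$ in probability.

It remains to restore the outer points. Let $\hat{\mathbf y}=(r,w)$ be the unique minimizer for $C_1$, and let $D=\|\hat{\mathbf y}-\mathbf q\|$. This point depends on the inner points only. Work on the event $|\hat\zeta|\le1$. By Section B.1, $k\|\hat{\mathbf y}\|^\ell=O(M)$, and the angle $\vartheta$ between $\hat{\mathbf y}$ and $\mathbf q-\hat{\mathbf y}$ satisfies

$$\vartheta\le\frac{\|w\|}r+\frac{\|w\|}{1-r}=O(M^{-1/2}).$$

An outer point closer than $\mathbf x$ to $\hat{\mathbf y}$ has the form $\mathbf z=\hat{\mathbf y}+\|\hat{\mathbf y}\|\mathbf v$, with $\|\mathbf v\|<1$ and

$$\|\mathbf z-\mathbf q\|^2\ge1=\|\hat{\mathbf y}\|^2+D^2+2\|\hat{\mathbf y}\|D\cos\vartheta.$$

This forces $\langle\mathbf v,\hat{\mathbf y}-\mathbf q\rangle\ge D\cos\vartheta$. The corresponding cap of the unit ball is contained in a ball of radius $\sin\vartheta$. As $\mathbb E\Gamma=k$, the conditional mean number of such outer points is at most

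$$k\|\hat{\mathbf y}\|^\ell\sin^\ell\vartheta=O(M2^{-\ell})\to0.$$

Hence w.h.p. $\hat{\mathbf y}$ is the true optimum for rank 1, and the true rescaled cost for rank $k_t$ lies between $C_{k_t}$ and $C_1$. This cost therefore inherits their common limit.

Equations (3) and (13) give $\sqrt M\,(eK/M-1)\Rightarrow\mathcal N(0,6-2\delta_\infty)$, which is Proposition 4.2. Equation (3) with $C\to0$ gives Proposition 4.3(1). Equation (5) with $\hat\zeta\to0$ gives Proposition 4.4. ∎

## C Proof of Proposition 4.3(2)

The straight attack gives $K\ge kB$. The variable $kB/k_t$ has mean 1 and variance at most $1/k_t\to0$. This proves the lower bound.

For the upper bound, fix $0<\varepsilon<1/10$ and set $\kappa=e^{3\varepsilon}k_t$ and $r_0=(\kappa/k)^{1/\ell}$. Then $2r_0^\ell<1$ and $1-r_0\le\delta$. Every $\mathbf y=(r,w)$ with $\|\mathbf y-\mathbf q\|\le1-r_0$ satisfies

$$r\ge r_0+\|w\|^2/(2\delta).\tag{14}$$

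We show that w.h.p. each such $\mathbf y$ satisfies (2) for at least $k_t$ indices, so that $K<\kappa$. By passing to subsequences, two cases suffice.

**Case $k_t/\ell\to\infty$.** Let $I=\{i:\rho_i^\ell\le2r_0^\ell\}$, so that $|I|=2\kappa(1+o_P(1))$. Given $I$, the pairs $(\rho_i,\xi_i)_{i\in I}$ are i.i.d. The half-space $\{\rho<r_0+\langle w,\xi\rangle\}$ has probability

$$\tfrac12\,\mathbb E\,f(\langle w,\xi\rangle/r_0),\qquad f(t)=\min\{2,(1+t)_+^\ell\}.$$

We have $f(t)+f(-t)\ge2$: either one term equals 2, or convexity applies. Since $\xi$ is symmetric, this probability is at least $1/2$.

Empirical frequencies converge in probability, uniformly over the half-spaces of $\mathbb R^\ell$, when the sample size divided by $\ell$ diverges [Vapnik and Chervonenkis, 1971]. Since $r\ge r_0$, at least $\kappa(1-o_P(1))$ indices satisfy (2), uniformly in $\mathbf y$.

**Case $k_t=O(\ell)$.** Here $\delta=M/\ell\to0$ and $r_0\to1$. Let $I=\{i:\rho_i\le r_0e^{-\varepsilon/\ell}\}$, so that $|I|=e^{2\varepsilon}k_t(1+o_P(1))$. This set is independent of the variables $(G_i,\chi_i)$.

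The Gaussian matrix $(G_i)_{i\in I}$ has operator norm $O_P(\sqrt\ell)$, and w.h.p. $\min_{i\in I}\chi_i^2\ge\ell/2$. The matrix $(\xi_i)_{i\in I}$ thus has operator norm $O_P(1)$. For $i\in I$, (14) eventually gives

$$r-\rho_i\ge\frac{\|w\|^2}{2\delta}+\frac\varepsilon{2\ell}\ge\|w\|\sqrt{\varepsilon/M}.$$

If (2) fails for such an index, then $w\ne0$ and $\langle w/\|w\|,\xi_i\rangle^2\ge\varepsilon/M$. By the operator norm bound, this happens for $O_P(M)=o_P(k_t)$ indices, uniformly in $\mathbf y$. At least $k_t$ indices of $I$ therefore satisfy (2) w.h.p.

Letting $\varepsilon\to0$ concludes the proof. ∎

## D Proof of Proposition 5.1

Fix $\ell$ and dilate the configuration of Section A.2 by $R=k^{1/\ell}$. If $\mathcal V_k$ is the resulting cell of the origin, then

$$K=\big(R-\mathrm{dist}(R\mathbf q,\mathcal V_k)\big)^\ell.$$

Per unit ball, the inner points have mean density $(k-1)/k$, and the outer points have intensity $\Gamma/k\to1$. By the Poisson approximation of the binomial law, the configuration restricted to any fixed ball converges in total variation to the Poisson process of Section 5.

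The cell $\mathcal V$ is almost surely compact. The event that a cell lies in $\mathbb B(0,t)$, and the cell itself on this event, are determined by the points within distance $2t$ of the origin. We can thus couple the cells so that $\mathbb P(\mathcal V_k=\mathcal V)\to1$. By compactness, $R-\mathrm{dist}(R\mathbf q,\mathcal V)\to\Lambda_\ell$. Hence $K\Rightarrow\Lambda_\ell^\ell$.

Now choose $k=k(\ell)$ so large that $\ell-M\le1/\ell$ and that the Lévy distance between the laws of $K$ and $\Lambda_\ell^\ell$ is at most $1/\ell$. Along this sequence $\delta\to1$, and Proposition 4.2 gives

$$\frac{e\Lambda_\ell^\ell-\ell}{2\sqrt\ell}\Longrightarrow\mathcal N(0,1).$$

Taking the $\ell$-th root gives the stated expansion, because $(\log\ell)^2/\ell^2=o(\ell^{-3/2})$. ∎
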